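# Robust Classification Under $\ell_0$ Attack Is Sequential Testing: Optimal Trade-offs for Gaussian Mixtures with Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed classifier meets clean inputs as well as attacks of unknown strength, so its quality is described by its errors at several adversarial budgets. We determine which combinations of errors are possible under $\ell_0$-bounded attacks. For arbitrary data distributions, and outside an exceptional set of budget scales, they are asymptotically the errors of a sequential test, with the budgets acting as deadlines. For the binary Gaussian mixture with any mean and any covariance, the test observes a Brownian motion with drift, and the deadline for a budget is the squared probit of its optimal robust error. The approximation is uniform in the dimension. It gives an explicit accuracy–robustness frontier over all classifiers. The proof rests on a structure theorem for Gaussian classes with arbitrary, possibly unequal, covariances: under attack, two classes are either perfectly separable or have a log-likelihood ratio that is a truncated quadratic polynomial. For well-conditioned correlations and bounded class separation, we compute these ratios in polynomial time.

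## 1 Introduction

Changing a few coordinates of an input can change the prediction of an otherwise accurate classifier. Defenses against such perturbations usually cost accuracy on clean data [TSE+19]. For Gaussian data and attacks bounded in a norm, the optimal classifier for a single budget is known in several settings [BCM19, DHHR20], and trade-off curves have been computed among linear classifiers [MJR+21]. Sparse attacks need other methods, because one unbounded coordinate defeats any nonconstant linear rule.

Delgosha, Hassani and Pedarsani [DHP21] studied $\ell_0$ attacks on the Gaussian mixture model. Their classifier `FilTrun` discards fragile coordinates and applies a truncated inner product to the rest. They proved it asymptotically optimal for a diagonal covariance and one known budget, and left correlated noise and multiple classes open. They later treated independent non-Gaussian noise [DHP22]. They also argued that discarding informative coordinates creates a trade-off with standard accuracy. Their lower bound, however, concerns one budget at a time, and does not limit what a robust classifier can do on clean inputs.

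This leaves the following questions. *How much accuracy must any classifier give up for a prescribed robust error? What can be achieved when the budget is unknown? Do the answers depend on the correlations of the noise?*

Our answer is that a classifier behaves like a statistician who receives evidence in order of robustness and must choose when to stop. An early decision survives a large budget but uses little evidence. A late decision is more accurate and easier to overturn.

**Summary of Contributions.**

- For arbitrary distributions, the achievable errors converge along subsequences to those of a sequential testing problem (Theorem 1).
- For arbitrary Gaussian classes, the likelihood ratios that survive an attack obey a zero–one law. Their logarithms are truncated polynomials of degree two, or of degree one when the covariances agree (Theorem 2).
- Our main result identifies the whole achievable region for the model of [DHP21], with no assumption on the mean or covariance (Theorem 3). An explicit accuracy–robustness frontier follows (Corollary 1).
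- For well-conditioned correlations and bounded class separation, we give a polynomial-time classifier, `SeqTrun`. It attains every optimal trade-off for a common covariance, and the optimal robust error for unequal covariances (Theorem 4).

## 2 Problem Formulation

Let $(x,y)\in\mathbb R^d\times[M]$ have class probabilities $\pi_a>0$ and class-conditional laws $P_a$. For a Borel classifier $\mathcal C$ and a real budget $k\ge0$, let
$$\mathcal L(\mathcal C,k)=\mathbb P\big(\exists x':\|x'-x\|_0\le k,\ \mathcal C(x')\ne y\big),\qquad \mathcal L^*(k)=\inf_{\mathcal C}\mathcal L(\mathcal C,k).$$
A budget below one gives the standard error. For $k_1\ge\dots\ge k_m$, the *achievable region* is
$$\mathcal R(k_1,\dots,k_m)=\operatorname{conv}\{e\in[0,1]^m:\ \exists\,\mathcal C\ \ \forall j\ \ \mathcal L(\mathcal C,k_j)\le e_j\}.$$
The convex hull allows the classifier to be drawn at random before the attack. It does not change the minimum of any weighted sum of errors.

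Given $\sigma$-fields $\mathcal H_1\subseteq\dots\subseteq\mathcal H_m$, a *sequential test* is a family of nonnegative $\mathcal H_j$-measurable variables $h_{j,a}$ with $\sum_{j,a}h_{j,a}\le1$. Here $h_{j,a}$ is the probability of stopping at step $j$ and announcing $a$. The error at deadline $j$ is $1-\sum_{i\le j}\mathbb Eh_{i,y}$, so a late decision counts as an error. Let $\mathcal S(\mathcal H_1,\dots,\mathcal H_m)$ be the set of $e\in[0,1]^m$ that dominate the errors of some test.

For weights $\lambda_j\ge0$, the maximum of $\sum_j\lambda_j(1-e_j)$ over this set is $\mathbb EV_1$, where $V_{m+1}=0$ and
$$V_j=\max\Big\{(\lambda_j+\dots+\lambda_m)\max_a\mathbb P(y=a\mid\mathcal H_j),\ \ \mathbb E[V_{j+1}\mid\mathcal H_j]\Big\}.\tag{1}$$
It is attained by a test with values in $\{0,1\}$, which stops as soon as the first term achieves the maximum. This is classical backward induction [ABG49].

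For $0\le t_1\le\dots\le t_m\le\infty$, we write $\mathcal S(t_1,\dots,t_m)$ for the region obtained when $y$ is uniform on $\{\pm1\}$ and step $j$ reveals
$$Z_{t_j}=y\,t_j+W_{t_j}.$$
Here $W$ is an independent standard Brownian motion, and $Z_\infty:=y$.

**Further Related Work.** Optimal transport describes the binary robust error at one budget [BCM19, PJ20]. Robustness curves were introduced in [GGH19]. Cascades of predictors with different degrees of robustness appear in [MBV21, BMSZ22]; our concern is their optimality. Methods for discriminant analysis with corrupted coordinates are developed in [CDHR26].

Our proofs borrow several ideas. The limit construction is in the spirit of Le Cam's limit experiments and of regularity with respect to a class of tests [TTV09]. Passing such regularity to independent copies is related to [MPV25]. Detecting Gaussianity by rotating independent copies goes back to Kac and Bernstein, and was used in information theory by Geng and Nair [GN14]. Our zero–one law is an adversarial analogue of the Feldman–Hájek dichotomy.

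**Notation.** $\bar\Phi$ is the standard normal tail function, and $\mathbb E_a$ is expectation given $y=a$. We set $\operatorname{Lip}(g)=\sup\{|g(x)-g(x')|:\|x-x'\|_0=1\}$. Convergence of regions refers to Hausdorff distance.

## 3 Main Results

Section 3.1 gives matching upper and lower bounds for general distributions. Section 3.2 specializes them to Gaussian classes, Section 3.3 derives the trade-offs, and Section 3.4 gives the efficient classifier.

### 3.1 Upper and Lower Bounds for General Distributions

#### 3.1.1 Algorithm Description

A *cascade* is specified by functions $u_{j,a}:\mathbb R^d\to\mathbb R$, called gates. On input $x'$ it scans the pairs $(j,a)\in[m]\times[M]$ in lexicographic order and returns the first $a$ with $u_{j,a}(x')>1/2$. If there is none, it returns $1$. The gates of stage $j$ will be nearly unaffected by changes to $k_j$ coordinates.

#### 3.1.2 Comparing the Bounds

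Consider a sequence of distributions indexed by $n$, with fixed class probabilities and arbitrary dimensions. A *budget scale* is a family $k_n(\alpha)>0$, increasing in $\alpha\in\mathbb R$, such that $k_n(\alpha)/k_n(\beta)\to\infty$ whenever $\alpha>\beta$. The main example is $d^\alpha$.

An *$\alpha$-feature* is a uniformly bounded sequence of Borel functions $g_n(x)$ such that
$$k_n(\beta)\operatorname{Lip}(g_n)\to0\qquad\text{for every }\beta<\alpha.$$
Appendix A constructs, along a subsequence, a limiting probability space that carries $y$ and a decreasing family of $\sigma$-fields $\mathcal F_\alpha$. The field $\mathcal F_\alpha$ represents the information in the $\alpha$-features. We call $\alpha$ *regular* if $\mathcal F_\alpha=\bigcap_{\beta<\alpha}\mathcal F_\beta$.

**Theorem 1.** *All but countably many $\alpha$ are regular. For regular $\alpha_1\ge\dots\ge\alpha_m$, along the subsequence,*
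$$\mathcal R\big(k_n(\alpha_1),\dots,k_n(\alpha_m)\big)\longrightarrow\mathcal S(\mathcal F_{\alpha_1},\dots,\mathcal F_{\alpha_m}).$$
*Every nonnegative weighted sum of the $m$ errors is asymptotically minimized by a cascade.*

The proof is in Appendix A. For the lower bound, distances to the regions on which a classifier is locally constant define a randomized stopping rule. For the upper bound, the stopping events of an optimal test become the gates.

### 3.2 The Information That Survives in a Gaussian Mixture

**Theorem 2.** *Let $P_a=\mathcal N(\mu_a,\Sigma_a)$, with arbitrary means and positive definite covariances depending on $n$. Fix a class $a$ and a regular $\alpha$.*

1. *For each $b$, the limiting laws of classes $a$ and $b$ on $\mathcal F_\alpha$ are either mutually singular or equivalent.*
2. *If they are equivalent, let $\Lambda_b^\alpha=\log(dP_b/dP_a)$ on $\mathcal F_\alpha$. Under $P_a$, this is the limit of functions $f_n$ that are bounded in $L^4(P_a)$ and satisfy $k_n(\alpha)\operatorname{Lip}(f_n)\to0$. Moreover, $f_n$ is within $o(1)$ in $L^2(P_a)$ of a polynomial of degree at most two. If $\Sigma_a=\Sigma_b$, the degree is at most one.*
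3. *Suppose all covariances are equal, and let $\beta<\alpha$ be regular. Let $b$ range over the classes equivalent to $a$ on $\mathcal F_\beta$. Under $P_a$, the vector $(\Lambda_b^\beta-\Lambda_b^\alpha)_b$ is Gaussian and independent of $\mathcal F_\alpha$.*

Thus $f_n$ is a truncated polynomial: it behaves like a polynomial on typical inputs, while no coordinate can move it much on any input.

To see why, take three independent copies of the input and apply an orthogonal $3\times3$ matrix that fixes $(1,1,1)$. This preserves every Gaussian class, and it changes $\ell_0$ distances by a factor of at most three. It must therefore preserve the surviving likelihood ratio, which is a product over the copies. Appendix B solves the resulting functional equation uniformly in the dimension.

### 3.3 Trade-offs for an Arbitrary Covariance

Now let $y$ be uniform on $\{\pm1\}$ and $x\sim\mathcal N(y\mu,\Sigma)$. Define $t(k)\ge0$ by
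$$\mathcal L^*(k)=\bar\Phi\big(\sqrt{t(k)}\big).$$
In particular, $t(0)=\mu^\top\Sigma^{-1}\mu$. For $K\ge2$, call a budget $k$ *$K$-stable* if
$$\mathcal L^*(Kk)-\mathcal L^*(k/K)\le1/K.$$

The budget $0$ is always stable. Summing the left side over $k=2^i$ gives at most $\lceil\log_2K\rceil$, because $\mathcal L^*$ is monotone and at most $1/2$. So at most $K\lceil\log_2K\rceil$ dyadic budgets are unstable, whatever the dimension.

**Theorem 3.** *For every $m$ and $\varepsilon>0$ there is $K=K(m,\varepsilon)$ with the following property. For every dimension, every $\mu$, every positive definite $\Sigma$, and all $K$-stable budgets $k_1\ge\dots\ge k_m\ge0$, the regions*
$$\mathcal R(k_1,\dots,k_m)\qquad\text{and}\qquad\mathcal S\big(t(k_1),\dots,t(k_m)\big)$$
*are within Hausdorff distance $\varepsilon$.*

The proof is in Appendix C. The theorem says that $\mu$ and $\Sigma$ affect the trade-offs only through the single-budget optima.

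**Remark 1.** In the regime of [DHP21], where $\mathcal L^*(d^\alpha)$ converges for each $\alpha$, the budget $d^\alpha$ is eventually $K$-stable at every continuity point of the limit. Theorem 3 then gives the exact limiting region. If the budget is unknown and equals $k_j$ with probability $\lambda_j$, recursion (1) gives the optimal average error.

Taking $m=2$ and $k_2=0$ gives the trade-off between robustness and accuracy.

**Corollary 1.** *Let $0<t_1<t_2\le\infty$. The Pareto frontier of $\mathcal S(t_1,t_2)$ is the following curve, indexed by $\theta\in[0,\infty]$:*
$$e_{\rm rob}(\theta)=\bar\Phi\Big(\frac{t_1-\theta}{\sqrt{t_1}}\Big),\qquad e_{\rm std}(\theta)=\bar\Phi\Big(\frac{t_1+\theta}{\sqrt{t_1}}\Big)+\mathbb P\big(|Z_{t_1}|<\theta,\ Z_{t_2}<0\mid y=1\big).$$
*In particular, every achievable pair in $(0,1)^2$ satisfies*
$$\bar\Phi^{-1}(e_{\rm rob})+\bar\Phi^{-1}(e_{\rm std})\le2\sqrt{t_1},\tag{2}$$
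*with equality along the frontier when $t_2=\infty$.*

**Remark 2.** Suppose the optimal robust error at a stable budget lies strictly between the Bayes error and $1/2$. Asymptotically, every classifier with optimal robust error then has standard error *equal* to its robust error. Every classifier with optimal standard error has robust error one. If instead $t_1=t_2$, stopping at once achieves both optima. This proves the trade-off suggested in [DHP21], for all classifiers and all covariances.

**Example 1.** Suppose the Bayes error tends to zero and the optimal robust error is $\bar\Phi(1)\approx0.159$. By (2), the smallest robust error compatible with standard error $\bar\Phi(2)\approx0.023$ is $1/2$. Randomizing between the two ends of the frontier gives standard error about $0.094$ at that robust error.

### 3.4 Optimality of `SeqTrun` for Well-Conditioned Correlations

Let $d\to\infty$ and use the scale $d^\alpha$. Rescale the coordinates so that $\Sigma_1$ has unit diagonal, which does not affect $\ell_0$ distances. Assume
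$$\max_i(\Sigma_1^{-1})_{ii}=d^{o(1)},\qquad\max_{a,b}\mathrm{KL}(P_a\|P_b)=O(1).\tag{3}$$
The first condition holds if the smallest eigenvalue of the correlation matrix is $d^{-o(1)}$. The second holds under the normalization of [DHP21]. For a budget $k$, `SeqTrun` computes a vector of scores in two steps.

**Filtration.** Find polynomials $p=(p_1,\dots,p_M)$ of degree at most two that minimize $\mathbb E[-\log\operatorname{softmax}_y p(x)]$ to within $1/d$, subject to
$$\mathbb E_1p_a^2\le d,\qquad\mathbb E_1(\partial_ip_a)^2\le(k\log^3d)^{-2}\qquad\text{for all }i,a.$$

**Truncation.** Clip each $x'_i$ to the interval $\mu_{1,i}\pm\log d$. Let $z(x')$ be an $\ell_1$-nearest point to the result in the polytope
$$\mathcal T=\{z:\ |z_i-\mu_{1,i}|\le\log d,\ \ |\partial_ip_a(z)|\le(k\log^2d)^{-1}\ \ \forall i,a\},$$
which contains $\mu_1$. The scores are $\operatorname{softmax}p(z(x'))$.

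Filtration is a convex program whose radius and stochastic gradient moments are polynomially bounded, so projected stochastic gradient descent solves it in polynomial time. Truncation is a linear program. `SeqTrun` is a cascade whose stage-$j$ gates are polynomials, independent of $d$, in the scores for $k_1,\dots,k_j$.

**Theorem 4.** *Assume (3).*

1. *Let $k_j=d^{\alpha_j}$ with $\alpha_j$ regular, and suppose that $m=1$ or that all covariances are equal. For all weights $\lambda_j\ge0$ and $\varepsilon>0$, there are gates for which the weighted error of `SeqTrun` is within $\varepsilon+o(1)$ of the optimum over all classifiers, along the subsequence of Theorem 1.*
2. *In the model $x\sim\mathcal N(y\mu,\Sigma)$, define*
$$v_d(k)=\max\{2\langle w,\mu\rangle-w^\top\Sigma w:\ \|w\|_\infty\le1/k\}.$$
*If $v_d(d^\alpha)\to v(\alpha)$ for all $\alpha$, then $t(d^\alpha)\to v(\alpha)$ at every continuity point of $v$.*

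The proof is in Appendix D.

**Example 2.** For $\Sigma=I$ we have $v_d(k)=\sum_i[\mu_i^2-(|\mu_i|-1/k)_+^2]$. Example 6 of [DHP21] spreads unit energy equally over blocks of sizes $1,2,4,\dots$, which gives $v(\alpha)=1-2\alpha$ on $[0,1/2]$. For $0<\alpha<1/2$, its frontier at budget $d^\alpha$ is therefore that of Corollary 1 with $t_1=1-2\alpha$ and $t_2=1$.

## 4 Conclusion

Classification under several $\ell_0$ budgets is asymptotically a sequential testing problem. For the binary Gaussian mixture it is the problem of testing the drift of a Brownian motion, whatever the covariance. Filtration and truncation supply the evidence, and a stopping rule determines the position on the frontier.

Several questions remain. The constant $K$ comes from compactness and is not explicit, and we do not treat unstable budgets. Outside (3), we express the trade-offs through $\mathcal L^*$ without computing it. For unequal covariances, we describe the likelihood ratios but give no explicit formula for the whole region.

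## A Proof of the General Bounds (Theorem 1)

We often omit the index $n$. Sums, products and translates of $\alpha$-features are $\alpha$-features.

**The limiting space.** Let $U=U_n(x,y)$ be a uniformly bounded sequence, and let $\beta$ be rational. Choose a Borel function $\Pi^\beta U$ of $x$ that minimizes $\mathbb E(U-g(x))^2$ to within $1/n$, subject to $\operatorname{Lip}(g)\le1/k_n(\beta)$. By clipping, we may take it uniformly bounded.

Let $\mathcal G$ be the smallest family that contains the indicators $\mathbb 1[y=a]$ and is closed under rational polynomials and all the operations $\Pi^\beta$. It is countable. Pass to a subsequence along which its joint law converges. The limiting space is the corresponding product of compact intervals, with the limiting law. We use the same names for the members of $\mathcal G$ and their limits. By Stone–Weierstrass, $\mathcal G$ is dense in $L^2$ of this space.

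Let $\mathcal F_\alpha$ be the completion of
$$\sigma(\Pi^\beta U:\ U\in\mathcal G,\ \beta>\alpha\text{ rational}).$$
The spaces $L^2(\bigcap_{\beta<\alpha}\mathcal F_\beta)\ominus L^2(\mathcal F_\alpha)$ are pairwise orthogonal. Since $L^2$ is separable, only countably many are nonzero. This proves the first assertion.

For a variable $X$ on the limiting space, $g_n\to X$ means that $(g_n,\mathcal G_n)\to(X,\mathcal G)$ in law. Several such convergences automatically hold jointly, since each limit is a function of $\mathcal G$.

**Lemma 1.**

*(a) Every $\mathcal F_\alpha$-measurable $X\in[0,1]$ is the limit of an $\alpha$-feature $g\in[0,1]$ with $k_n(\alpha)\operatorname{Lip}(g)\to0$.*

*(b) Let $\alpha$ be regular and let $g$ be an $\alpha$-feature. In any subsequential limit of $(g,\mathcal G)$, the variable $\hat g=\mathbb E[g\mid\mathcal G]$ is $\mathcal F_\alpha$-measurable.*

*Proof.* (a) Approximate $X$ in $L^2$ by polynomials in the generators of $\mathcal F_\alpha$, clipped to $[0,1]$. Each approximation comes from a sequence with Lipschitz constant $O(1/k_n(\beta))$ for some $\beta>\alpha$. Pass through these approximations sufficiently slowly as $n\to\infty$.

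(b) Fix $\beta'<\beta<\alpha$ with $\beta$ rational. For $U\in\mathcal G$, write $\Pi=\Pi^\beta U$. For fixed $c\in\mathbb R$ and $s\in(0,1)$, the function $(1-s)\Pi+scg$ is eventually feasible in the definition of $\Pi$. Comparing objective values, and letting $n\to\infty$ and then $s\to0$, gives
$$c\,\mathbb E[(U-\Pi)g]\le\mathbb E[(U-\Pi)\Pi].$$
Since $c$ is arbitrary, $\langle\hat g,U\rangle=\langle\hat g,\Pi\rangle$.

Put $X=\hat g-\mathbb E[\hat g\mid\mathcal F_{\beta'}]$, which is orthogonal to $\Pi$. The zero function is feasible, so
$$\|\Pi\|_2^2\le2\langle U,\Pi\rangle=2\langle U-X,\Pi\rangle.$$
Hence $\|\Pi\|_2\le2\|U-X\|_2$. Letting $U\to X$ in $L^2$ gives $\|X\|_2^2=\langle\hat g,X\rangle=0$. So $\hat g$ is $\mathcal F_{\beta'}$-measurable for every $\beta'<\alpha$, and regularity finishes the proof. ∎

*Proof of Theorem 1.* Write $k_j=k_n(\alpha_j)$. The regions are convex and closed under increasing coordinates within $[0,1]^m$. It therefore suffices to prove convergence of the supremum of $\sum_j\lambda_j(1-e_j)$ for each $\lambda\ge0$.

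*Upper bound on the errors.* Take an optimal test $h_{j,a}\in\{0,1\}$ from (1). Lemma 1(a) gives gates $u_{j,a}\to h_{j,a}$ with $k_j\operatorname{Lip}(u_{j,a})\to0$. With probability $1-o(1)$, no gate value at $x$ lies in $[1/3,2/3]$. An attack of budget $k_j$ changes each gate of stages $1,\dots,j$ by $o(1)$, so on this event it cannot change a decision made in those stages. Hence
$$\liminf\big(1-\mathcal L(\mathcal C,k_j)\big)\ge\sum_{i\le j}\mathbb Eh_{i,y}.$$

*Lower bound on the errors.* Take any sequence of classifiers $\mathcal C$. Let $A_{j,a}$ be the set of $x$ such that $\mathcal C=a$ on the whole $\ell_0$ ball of radius $k_j$ about $x$. Its complement is analytic, so it is universally measurable. Choose a compact $D_{j,a}\subseteq A_{j,a}$ with $P_a(A_{j,a}\setminus D_{j,a})\le1/n$. The $\ell_0$ distance to a compact set is Borel, and we take the distance to the empty set to be infinite. Define $g_{0,a}=0$ and
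$$g_{j,a}(x)=\max_{i\le j}\Big(1-\frac{\operatorname{dist}_0(x,D_{i,a})}{k_i}\Big)_+.$$

These functions increase with $j$ and satisfy $\operatorname{Lip}(g_{j,a})\le1/k_j$. If $g_{j,a}(x)>0$, then $\mathcal C(x)=a$, so $\sum_ag_{j,a}\le1$. Also,
$$1-\mathcal L(\mathcal C,k_j)\le\mathbb Eg_{j,y}(x)+1/n.$$
In any subsequential limit, Lemma 1(b) shows that $h_{j,a}=\hat g_{j,a}-\hat g_{j-1,a}$ is a sequential test. Since $y$ is $\mathcal G$-measurable, its accuracy at deadline $j$ is $\lim\mathbb Eg_{j,y}(x)$. Its errors are therefore at most the limiting errors of $\mathcal C$. ∎

We record a consequence. For regular $\alpha$, put $Q_a^\alpha=\mathbb P(y=a\mid\mathcal F_\alpha)$, and choose $q_a\to Q_a^\alpha$ by Lemma 1(a). Applying Lemma 1(b) along subsequences gives
$$\mathbb E\big[g(x)\big(\mathbb 1[y=a]-q_a(x)\big)\big]\to0\qquad\text{for every }\alpha\text{-feature }g.\tag{4}$$
The convergence is uniform over features with common bounds on their size and Lipschitz constants. Otherwise we could select a violating function for each $n$.

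## B Proof of the Structure Theorem (Theorem 2)

Translate so that $P=P_a$ is centered. For independent $x,z\sim P$, let $x'=\rho x+\sqrt{1-\rho^2}\,z$ and $T_\rho f(x)=\mathbb E[f(x')\mid x]$. The operator $T_\rho$ multiplies the Hermite component of degree $j$ by $\rho^j$. It does not increase $\operatorname{Lip}$. We use three dimension-free inequalities.

- **(G1)** [Nel73] $\mathbb P(x\in A,\ x'\in A)\le P(A)^{2/(1+|\rho|)}$.
- **(G2)** [Bor82] For $0\le\rho<1$, $\mathbb P(x\in A,\ x'\in B)\ge(P(A)P(B))^{1/(1-\rho)}$.
- **(G3)** [CW01] A nonzero polynomial $p$ of degree at most two satisfies $P(|p|\le\delta\|p\|_2)\le C\sqrt\delta$, with $C$ absolute.

An orthogonal $3\times3$ matrix $R$ acts on triples of inputs by $x'_i=\sum_jR_{ij}x_j$, and it preserves $P^{\otimes3}$. We use in particular
$$R_1=\begin{pmatrix}\frac12&\frac12&\frac1{\sqrt2}\\[2pt]\frac12&\frac12&-\frac1{\sqrt2}\\[2pt]\frac1{\sqrt2}&-\frac1{\sqrt2}&0\end{pmatrix},\qquad R_2=\frac13\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix}.$$
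Put $I_1=\{1,2\}$ and $I_2=\{1,2,3\}$. For $D\in\{1,2\}$, the matrix $R_D$ fixes the indicator vector of $I_D$.

**Lemma 2.** *Let $D\in\{1,2\}$ and $R=R_D$. Suppose that $f_n(x)$ converges in law under $P$ to a finite variable, and that*
$$\sum_{i\in I_D}f_n(x_i)-\sum_{i\in I_D}f_n(x_i')\to0\quad\text{in probability under }P^{\otimes3}.\tag{5}$$
*After clipping at a level that tends to infinity sufficiently slowly, $f_n$ is bounded in $L^4(P)$. It is then within $o(1)$ in $L^2(P)$ of its projection on the polynomials of degree at most $D$.*

*Proof.* Let $\tau(c)$ be the limiting probability of $|f_n|>c$. Suppose $\tau(c)\le1/4$ and that $\tau$ is continuous at $c$ and $6c$. Consider the event that $|f_n(x_1)|>6c$ and $|f_n(x_2)|,|f_n(x_3)|\le c$. It has limiting probability at least $\tau(6c)/2$. On this event, (5) forces $|f_n(x_i')|>c$ for some $i\in I_D$, except with probability $o(1)$.

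The correlation of $x_1$ with each such $x'_i$ has absolute value at most $2/3$. Thus (G1) gives
$$\tau(6c)\le6\,\tau(c)^{6/5}.$$
Once $\tau(c)\le6^{-10}$, this implies $\tau(6c)\le\tau(c)^{11/10}$. Iterating from a suitable $c$ shows that the limit has all moments. Slow clipping therefore makes $f_n$ bounded in $L^4$, and (5) then holds in $L^2$.

Condition (5) on $x_1$. Up to an additive constant, $f_n-\sum_{i\in I_D}T_{R_{i1}}f_n$ tends to zero in $L^2$. On Hermite degree $j$, this operator multiplies by
$$1-2^{1-j}\quad(D=1),\qquad1-(-1/3)^j-2(2/3)^j\quad(D=2).$$
In both cases the multiplier is at least $1/3$ for all $j>D$. ∎

**Lemma 3.** *Let $\chi_n$ take values in $\{0,1\}$, with $\mathbb E_P\chi_n\to\omega>0$. Suppose that $\chi_n^{\otimes3}-\chi_n^{\otimes3}\circ R\to0$ in $L^1(P^{\otimes3})$ for every orthogonal $R$ fixing $(1,1,1)$. Then $\omega=1$.*

*Proof.* Fix $\rho\in(0,1)$, and put $\psi=T_\rho\chi$ and $h=\chi-\psi$.

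*Step 1: $\psi$ is close to $\chi$.* Rotate the triple by an angle $\theta$ about the axis $(1,1,1)$, and let $x_\theta$ be its first component. The correlation of $x_\theta$ and $x_{\theta'}$ is $c(\theta-\theta')$, where $c(\theta)=(1+2\cos\theta)/3$. For uniform $\theta$, the Hermite expansion gives
$$\|\mathbb E_\theta h(x_\theta)\|_2^2\le\sup_{j\ge1}(1-\rho^j)^2\,\mathbb E_\theta|c(\theta)|^j=:\delta(\rho)^2.$$
Since $\mathbb E_\theta|c(\theta)|^j\to0$ as $j\to\infty$, we have $\delta(\rho)\to0$ as $\rho\to1$.

For each $\theta$, the assumed invariance gives
$$\mathbb E[\chi^{\otimes3}h(x_\theta)]=\omega^2\,\mathbb E[\chi h]+o(1).$$
Also $\mathbb E|h|=2\mathbb E[\chi h]$, because $\chi\in\{0,1\}$, $\psi\in[0,1]$ and $\mathbb Eh=0$. Averaging over $\theta$ and using Cauchy–Schwarz, we obtain
$$\limsup_n\|\chi-\psi\|_1\le2\delta(\rho)/\omega^2.\tag{6}$$

*Step 2: $\log\psi$ is nearly quadratic.* Applying (G2) to $A=\{\psi\le\eta\}$ and $B=\{\chi=1\}$ gives $P(\psi\le\eta)\le\eta^{1-\rho}/\mathbb E\chi$. Hence $\log\psi$ is tight. The operator $T_\rho^{\otimes3}$ commutes with $R_2$, so $\psi^{\otimes3}-\psi^{\otimes3}\circ R_2\to0$ in $L^1$. Thus $\log\psi$ satisfies (5). Along a subsequence, Lemma 2 gives polynomials $p$ of degree at most two with $\log\psi-p\to0$ in probability.

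*Step 3: conclusion.* For $\rho$ near one, (6) implies that eventually $P(\psi\ge1/2)\ge\omega/2$, and hence $P(|p|\le1)\ge\omega/3$. By (G3), eventually $\|p\|_2\le C_\omega$, where $C_\omega$ does not depend on $\rho$. If $\chi=0$, then either $\psi<\eta$ or $|\chi-\psi|\ge\eta$. For small $\eta$, the inequalities of Chebyshev and Markov therefore give
$$1-\omega\le\frac{C_\omega^2}{(\log(1/\eta)-1)^2}+\frac{2\delta(\rho)}{\omega^2\eta}.$$
Let $\rho\to1$ and then $\eta\to0$. ∎

*Proof of Theorem 2.* **The functional equation.** Put $r_a=q_a/\pi_a$ and $r_b=q_b/\pi_b$. By (4), both $\mathbb E_a[gr_b]$ and $\mathbb E_b[gr_a]$ equal $\mathbb E[gr_ar_b]+o(1)$. Hence
$$\mathbb E_a[gr_b]-\mathbb E_b[gr_a]\to0\qquad\text{for every }\alpha\text{-feature }g.\tag{7}$$

We treat two cases together:

- $I=I_2$, and $R$ is any orthogonal matrix fixing $(1,1,1)$.
- $\Sigma_a=\Sigma_b$, $I=I_1$, and $R=R_1$.

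Let $P'$ be the product law with $P_b$ in the positions of $I$ and $P_a$ elsewhere. In both cases, $R$ preserves $P'$ as well as $P^{\otimes3}$. Set $A=\prod_{i\in I}r_a(x_i)$ and $B=\prod_{i\in I}r_b(x_i)$. Apply (7) to one position at a time, using its uniformity in the other positions. For every $\alpha$-feature $G$ on $\mathbb R^{3d}$, this gives
$$\mathbb E_{P^{\otimes3}}[GB]-\mathbb E_{P'}[GA]\to0.\tag{8}$$

Composition with $R$ or $R^{-1}$ multiplies $\operatorname{Lip}$ by at most three. So $A'=A\circ R$ and $B'=B\circ R$ are $\alpha$-features, and (8) also holds for the pair $A',B'$. Using both versions,
$$\mathbb E_{P^{\otimes3}}[GA'B]=\mathbb E_{P'}[GA'A]+o(1)=\mathbb E_{P^{\otimes3}}[GAB']+o(1).$$
Taking $G=A'B-AB'$ shows that $A'B-AB'\to0$ in $L^2(P^{\otimes3})$.

Define $\ell_n=(r_b+\eta_n)/(r_a+\eta_n)$, where $\eta_n\downarrow0$ so slowly that $k_n(\alpha)\operatorname{Lip}(\log\ell_n)\to0$. Under $P_a$ we have $Q_a^\alpha>0$ almost surely, so $\ell_n\to\ell:=\pi_aQ_b^\alpha/(\pi_bQ_a^\alpha)$. For the same reason, $AA'$ is bounded away from zero in probability. Dividing by it gives
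$$\prod_{i\in I}\ell_n(x_i)-\prod_{i\in I}\ell_n(x_i')\to0\quad\text{in probability under }P^{\otimes3}.\tag{9}$$

**Part 1.** Let $\chi_n=\mathbb 1[\ell_n>\eta_n']$, with $\eta'_n\downarrow0$ so slowly that $(\ell_n,\chi_n)\to(\ell,\mathbb 1[\ell>0])$ in law. In every subsequential joint limit, the two products in (9) are equal, so they are positive together. Thus $\chi_n$ has the invariance required in Lemma 3, and $P_a(Q_b^\alpha>0)\in\{0,1\}$.

The same holds with $a$ and $b$ exchanged. Each of these two probabilities is positive exactly when $\mathbb P(Q_a^\alpha Q_b^\alpha>0)>0$. So both are zero, which is singularity, or both are one, which is equivalence.

**Part 2.** In the equivalent case, $\log\ell_n\to\Lambda_b^\alpha$ under $P_a$, and the limit is finite. Take logarithms in (9) and apply Lemma 2. Clipping does not increase $\operatorname{Lip}$.

**Part 3.** By Part 2, $\Lambda_b^\alpha$ is the limit under $P_a$ of affine functions $\langle w_b^\alpha,x\rangle+c_n$. All these limits are therefore jointly Gaussian. Since $\mathbb E_ae^{\Lambda_b^\alpha}=1$, we may take $c_n=-\frac12(w_b^\alpha)^\top\Sigma w_b^\alpha$. The exponential of this affine function is uniformly integrable, and it is the density of the shift of $P$ by $\Sigma w_b^\alpha$.

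For an $\alpha$-feature $g$, Lemma 1(b) gives $\mathbb E_bg=\mathbb E_a[ge^{\Lambda_b^\alpha}]$ in every subsequential limit. Therefore
$$\mathbb E_bg(x)-\mathbb E_ag(x+\Sigma w_b^\alpha)\to0.\tag{10}$$

Call a sequence of vectors $u$ *invisible* if $\mathbb E_ag(x+u)-\mathbb E_ag(x)\to0$ for every $\alpha$-feature $g$. Invisible sequences form an additive group, because features can be translated. They are closed under multiplication by $\rho\in[0,1]$, because $\mathbb E_ag(x+\rho u)=\mathbb E_a(T_\rho g)(x+u)$. So they form a real vector space.

Every $\alpha$-feature is a $\beta$-feature. Comparing (10) at $\alpha$ and at $\beta$, and translating, shows that $\Sigma(w_b^\beta-w_b^\alpha)$ is invisible. So is every linear combination of these sequences. Let $\Delta=\sum_bc_b(\Lambda_b^\beta-\Lambda_b^\alpha)$ with arbitrary real $c_b$. Writing the corresponding shift as an exponential tilt and using Lemma 1(a), we get
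$$\mathbb E_a[Xe^\Delta]=\mathbb E_a[X]\,\mathbb E_a[e^\Delta]$$
for every bounded $\mathcal F_\alpha$-measurable $X$. Uniqueness of Laplace transforms gives independence. ∎

## C Proof of the Trade-offs (Theorem 3 and Corollary 1)

*Proof of Theorem 3.* **Step 1: the limit is Brownian.** Take any sequence of binary models, any budget scale, and a regular $\alpha$. If the classes are singular on $\mathcal F_\alpha$, then $y$ is $\mathcal F_\alpha$-measurable, and we set $t_\alpha=\infty$.

Otherwise, let $Z^\alpha$ be half the log-likelihood ratio of class $+1$ to class $-1$ on $\mathcal F_\alpha$. By Theorem 2 it is Gaussian under class $-1$; call its variance $t_\alpha$. Since $e^{2Z^\alpha}$ is the likelihood ratio, $Z^\alpha\sim\mathcal N(yt_\alpha,t_\alpha)$ given $y$.

Let $\beta<\alpha$ be regular with $t_\beta<\infty$. By Part 3 of Theorem 2, given $y$ and $\mathcal F_\alpha$,
$$Z^\beta-Z^\alpha\sim\mathcal N\big(y(t_\beta-t_\alpha),\ t_\beta-t_\alpha\big).$$
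If $t_\beta=\infty$, then $\mathcal F_\beta$ reveals $y$. So the posterior is Markov with respect to the fields $\mathcal F_\alpha$ and has the same transitions as in the Brownian problem. Recursion (1) has the same value in both problems. Theorem 1 now gives, for regular arguments,
$$\mathcal R\big(k_n(\alpha_1),\dots,k_n(\alpha_m)\big)\to\mathcal S(t_{\alpha_1},\dots,t_{\alpha_m}),\qquad\mathcal L^*(k_n(\alpha))\to\bar\Phi(\sqrt{t_\alpha}).\tag{11}$$

**Step 2: $\mathcal S$ is continuous in the times.** Let $t^{(n)}\to t$ in $[0,\infty]^m$. At indices with finite $t_j$, the observations are equivalent to conditionally independent variables $\mathcal N\big(y(t_j^{(n)}-t_{j-1}^{(n)})^{1/2},1\big)$, where $t_0^{(n)}=0$. Their joint law with $y$ converges in total variation.

At the first index with $t_j=\infty$, the sign of the observation equals $y$ with probability tending to one. Revealing $y$ at that step therefore changes the optimal value by $o(1)$. So the value of (1) converges for all weights, and the regions converge.

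**Step 3: uniformity.** Suppose the theorem fails for some $m,\varepsilon$. Take a counterexample with $K=n$ for each $n\ge2$. Replace any zero budgets by a positive number smaller than $1/n$ and than all the positive budgets. This changes neither the errors nor stability.

Pass to a subsequence on which each $t(k_j)$ converges to some $t_j\in[0,\infty]$ and each ratio $k_j/k_{j+1}$ converges in $[1,\infty]$. Group the budgets whose ratios stay bounded. Choose representatives $\kappa_1<\dots<\kappa_s$ of the groups, and let $i(j)$ be the group of $k_j$. Choose $K_n\to\infty$ with $K_n\le n$ and $K_n\le\kappa_{i+1}/\kappa_i$ for all $i$. Define
$$k_n(\alpha)=\kappa_iK_n^{\alpha-i}\qquad\text{for }i-\tfrac12\le\alpha<i+\tfrac12,$$
extending the first and last formulas to the two half-lines. This is a budget scale.

Construct its limiting space, and choose regular $\alpha_i^-\in(i-\frac12,i)$ and $\alpha_i^+\in(i,i+\frac12)$. For large $n$,
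$$k_j/n\le k_n(\alpha_{i(j)}^-)\le k_j\le k_n(\alpha_{i(j)}^+)\le nk_j.$$
Stability and (11) imply $t_{\alpha_{i(j)}^\pm}=t_j$. By monotonicity in the budgets, $\mathcal R(k_1,\dots,k_m)$ lies between two regions that both converge to $\mathcal S(t_1,\dots,t_m)$. By Step 2, $\mathcal S(t(k_1),\dots,t(k_m))$ has the same limit. This contradicts the choice of counterexamples. ∎

*Proof of Corollary 1.* Suppose $Z_{t_1}=z\ge0$, and let $q=(1+e^{-2z})^{-1}$ be the posterior probability of $y=1$. In (1), stopping earns $(\lambda_1+\lambda_2)q$ and continuing earns $\lambda_2q\,\gamma(z)$, where
$$\gamma(z)=\mathbb E\big[\max\{1,e^{-2Z_{t_2}}\}\mid Z_{t_1}=z,\ y=1\big]$$
if $t_2<\infty$, and $\gamma(z)=1+e^{-2z}$ if $t_2=\infty$. In both cases $\gamma>1$ is strictly decreasing.

For $0<\theta<\infty$, take $\lambda_1=\gamma(\theta)-1$ and $\lambda_2=1$. By symmetry, it is then optimal to stop exactly when $|Z_{t_1}|\ge\theta$. This test has the stated errors. It minimizes a strictly positive combination of them, so it is Pareto optimal.

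The endpoints follow by continuity. As $\theta$ varies, $e_{\rm rob}(\theta)$ covers all feasible robust errors $[\bar\Phi(\sqrt{t_1}),1]$, so there are no other Pareto points. Dropping the last term of $e_{\rm std}(\theta)$ gives (2), and this term vanishes when $t_2=\infty$. ∎

## D Proof of the Optimality of `SeqTrun` (Theorem 4)

Bounded KL divergences imply mutual contiguity: an event of vanishing probability under one class has vanishing probability under every class. By Lemma 1(a), all classes are then equivalent on every $\mathcal F_\alpha$.

**A derivative bound.** Let $p$ be the projection of $f$ in $L^2(P_1)$ on the polynomials of degree at most one, or at most two. Then
$$\mathbb E_1(\partial_ip)^2\le2(\Sigma_1^{-1})_{ii}\operatorname{Lip}(f)^2.\tag{12}$$
To prove this, let $E^{(i)}$ denote conditional expectation given all coordinates except the $i$th. After whitening and rotating, $E^{(i)}$ integrates out one standard Gaussian coordinate $\zeta$, and $\partial_i=(\Sigma_1^{-1})_{ii}^{1/2}\partial_\zeta$. So $E^{(i)}$ commutes with the projection, and the Hermite expansion gives
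$$\|\partial_\zeta p\|_2^2\le2\|p-E^{(i)}p\|_2^2\le2\|f-E^{(i)}f\|_2^2\le2\operatorname{Lip}(f)^2.$$

**The scores are stable.** Fix a regular $\alpha$, let $k=d^\alpha$, and let $p$ be the output of filtration. Each $\partial_ip_a(x)$ is Gaussian under $P_1$, with $L^2$ norm at most $(k\log^3d)^{-1}$. A union bound and contiguity give $\mathbb P(x\in\mathcal T)\to1$.

If $x\in\mathcal T$ and $\|x'-x\|_0\le k$, the clipped $x'$ is within $\ell_1$ distance $2k\log d$ of $x$. Hence $\|z(x')-x\|_1\le4k\log d$. Since $\mathcal T$ is convex, its derivative constraints give
$$|p_a(z(x'))-p_a(x)|\le4/\log d.\tag{13}$$

**The scores converge to $Q^\alpha$.** On $\mathcal T$, each $p_a$ is Lipschitz for $\ell_0$ distance with constant $L=2/(k\log d)$. Extend it to $\mathbb R^d$ by $\min_{z\in\mathcal T}\{p_a(z)+L\|x-z\|_0\}$, and let $g$ be the softmax of these extensions. Its components are $\alpha$-features.

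Apply (4) to polynomials in $(g,q)$. In any subsequential limit, this gives $\mathbb P(y=a\mid g,Q^\alpha)=Q_a^\alpha$. By Fatou's lemma, the lower limit of the filtration objective along that subsequence is at least
$$\mathbb E[-\log g_y]=H(y\mid\mathcal F_\alpha)+\mathbb E\,\mathrm{KL}(Q^\alpha\|g),\tag{14}$$
where $H$ denotes conditional entropy.

For the reverse bound, fix a regular $\beta>\alpha$. Apply Theorem 2 at $\beta$ with reference class $1$. For each class $b$, project the resulting $f_n$ on the polynomials of degree at most two and add $\log\pi_b$. These polynomials are bounded in $L^2(P_1)$. By (3) and (12), their derivatives have $L^2$ norms at most $d^{-\beta+o(1)}$. So they are eventually feasible.

By contiguity, their softmax converges to $Q^\beta$ under every class, and they are tight under every class. By (G3) they are bounded in $L^2$ under every class, so their losses are uniformly integrable. Their objective therefore tends to $H(y\mid\mathcal F_\beta)$. As $\beta\downarrow\alpha$, martingale convergence gives $H(y\mid\mathcal F_\beta)\to H(y\mid\mathcal F_\alpha)$. Comparing with (14) shows that $g=Q^\alpha$ in every subsequential limit.

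**Part 1.** If $m=1$, an optimal test depends only on $Q^{\alpha_1}$. If the covariances are equal, Part 3 of Theorem 2 shows that the law of $Q^{\alpha_{j+1}}$ given $\mathcal F_{\alpha_j}$ and $y$ depends only on $Q^{\alpha_j}$ and $y$. Each $V_j$ in (1) is then a function of $Q^{\alpha_j}$.

In either case there is an optimal test whose indicators $h_{j,a}$ are functions of $Q^{\alpha_1},\dots,Q^{\alpha_j}$. Approximate them in $L^2$ by polynomials, and use these as gates. In the limit, outside an event of arbitrarily small probability, every gate is within $1/4$ of its indicator. By (13), for $x\in\mathcal T$ at every stage, an attack of budget $k_j$ changes the gates of stages $1,\dots,j$ by $o(1)$. The upper-bound argument of Appendix A now gives the claim.

**Part 2.** From any subsequence, extract a further one with a limiting space as in (11). We show that
$$t_{\beta'}\le v(\alpha)\le t_\beta\qquad\text{whenever }\beta<\alpha<\beta'\text{ and }\beta,\beta'\text{ are regular}.\tag{15}$$

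For the first inequality, Theorem 2 represents $Z^{\beta'}$ as a limit of affine projections $\langle w,x\rangle+c$. By contiguity this holds under both classes. So $w^\top\Sigma w\to t_{\beta'}$ and $\langle w,\mu\rangle\to t_{\beta'}$. By (12), $\|w\|_\infty\le d^{-\beta'+o(1)}$, so $w$ is eventually feasible for $v_d(d^\alpha)$. Hence $v(\alpha)\ge t_{\beta'}$.

For the second inequality, we may assume $v(\alpha)>0$. Let $w$ attain $v_d=v_d(d^\alpha)$, and put $\sigma^2=w^\top\Sigma w$. From $v_d=2\langle w,\mu\rangle-\sigma^2$ and Cauchy–Schwarz,
$$\langle w,\mu\rangle/\sigma\ge\sqrt{v_d},\qquad\sigma\ge v_d\big/\big(2\sqrt{t(0)}\big).$$
By (3), $t(0)$ is bounded, so $\sigma$ is bounded away from zero.

Classify by the sign of the inner product of $w$ with the input clipped to $[-\log d,\log d]^d$. Since $|\mu_i|\le\sqrt{t(0)}$, clipping leaves a clean input unchanged with probability tending to one. An attack of budget $d^\beta$ changes the inner product by at most $2d^{\beta-\alpha}\log d=o(1)$. So $\mathcal L^*(d^\beta)\le\bar\Phi(\sqrt{v(\alpha)})+o(1)$, which proves (15).

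Finally, let $\alpha$ be a continuity point of $v$. By (15), $t_\beta\to v(\alpha)$ as regular $\beta$ approaches $\alpha$ from either side. Monotonicity and (11) give $t(d^\alpha)\to v(\alpha)$ along the extracted subsequence. The original subsequence was arbitrary, so the whole sequence converges. ∎
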